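\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\AN}{A_i^{Neu}}
\newcommand{\CN}{C_i^{Neu}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}

\title{A GenEO method with prescribed convergence rate\\ for Saddle Point problems}
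\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We construct a two-level domain decomposition (DD) method for sparse symmetric saddle point matrices with positive definite leading block and Schur complement. We assume that the diagonal blocks come with local positive semidefinite matrices, with an overlap constant $k$. For any eigenvalue threshold $\tau<1/(9k^2)$, one sweep of local solves and one sparse coarse solve reduce the error in the natural norm by the factor $3k\sqrt\tau$. No inf-sup constant enters, and the stability of the coarse problem is proved. This yields a Schur complement preconditioner with condition number $1+O(k^2\tau)$ and no inner iteration. It also yields multilevel cycles whose rate, for suitable thresholds and a common $k$, is independent of the number of levels. For mixed elasticity and Stokes problems in dimension $d$ with Lagrange elements, a subdomain contributes $O(J\log^{d-1}(2/\tau))$ vectors to the two-level coarse space, provided its overlap zone is covered by $J$ regular, inf-sup stable cells in which the shear modulus has bounded contrast. This bound is uniform in the mesh size, the compressibility and the jumps between cells.
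\end{abstract}

\section{Introduction}

Incompressible flows, nearly incompressible solids and constrained minimization lead to large linear systems with a matrix
\begin{equation}\label{eq:sp}
\cA:=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}.
\end{equation}
Throughout, $A$ is an $n\times n$ symmetric positive definite (SPD) matrix, $C$ is an $m\times m$ symmetric positive semidefinite matrix, possibly zero, and all blocks are sparse. We assume that $\cA$ is invertible or, equivalently, that
\[
S:=C+BA^{-1}B^T
\]
is SPD. We look for DD solvers whose convergence is guaranteed whatever the coefficients and the partition.

Many DD methods exist for particular equations. Monolithic overlapping Schwarz methods~\cite{KP,HHK,KR} use coarse spaces fixed in advance, and the FETI-DP/BDDC analysis of~\cite{WZSP} needs subdomains that follow the discontinuities. For the general matrix~\eqref{eq:sp}, the reference result is due to Nataf and Tournier~\cite{NT}. They combine two GenEO coarse spaces~\cite{GenEO} into a matrix $N_S$ that is spectrally equivalent to $S$ for arbitrary heterogeneities. Their result has three limitations. First, whatever the thresholds, the bound on the condition number is at least the number of neighbours of a subdomain. Second, $N_S^{-1}$ is applied by an inner Krylov iteration, whose condition number is not controlled and can grow with the number of subdomains (Remark~\ref{rk:inner}). Third, the dimensions of the coarse spaces are not estimated. A multilevel extension is also left open in~\cite{NT}.

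More is known for SPD problems. The multiscale spectral generalized finite element method (MS-GFEM)~\cite{BL,MSD} poses the eigenvalue problems on locally harmonic functions. Combined with the restricted additive Schwarz (RAS) method~\cite{CS}, it achieves any prescribed convergence rate~\cite{SMS}. Multilevel spectral methods are analysed in~\cite{AGJT,BSSS}. Nataf and Parolin~\cite{NP} extend the harmonic construction to general matrices. However, they assume that the coarse matrix is invertible, and they bound the coarse projection under a condition that excludes indefinite matrices. The algebraic method of~\cite{AJNT} is tested on Stokes systems but analysed for SPD matrices. Alber, Ma and Scheichl~\cite{AMS} give a stable MS-GFEM for Darcy flow, with an analysis that relies on Raviart--Thomas elements and vector potentials.

We obtain a prescribed rate for the whole class of matrices treated in~\cite{NT}. Let $k$ be the overlap constant of Assumption~\ref{as:dd} and let $0<\tau<1/(9k^2)$. Our preconditioner $\cM^{-1}$ consists of one sweep of local solves and one sparse coarse solve. Its symmetrization, which needs one more sweep, contains a preconditioner $H_S$ for $S$. In the norm defined by $\diag(A,S)$ we prove
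\[
\|I-\cM^{-1}\cA\|\le 3k\sqrt\tau,
\qquad\text{and}\qquad
(1-18k^2\tau)\,S^{-1}\le H_S\le(1+30k^2\tau)\,S^{-1}.
\]
To our knowledge, no such estimates were available for general saddle point matrices. The price is that our local systems are larger than those of~\cite{NT}, and that a small threshold may select more eigenvectors.

The method follows the pattern of~\cite{SMS,NP}, but three obstacles have to be removed. The norm is not local, since $S$ is dense. We bound it from below by Dirichlet Schur complements, as in~\cite{NT}, and from above by Neumann ones. The local saddle point matrices may be singular, so we use local solutions of minimal seminorm. Finally, the coarse problem may be unstable. We add one primal vector per dual vector, an idea known from reduced basis methods~\cite{RV} and used in~\cite{AMS}, and we show that a single Schwarz sweep produces suitable vectors.

In \S~\ref{sec:norm} we localize the norm. In \S~\ref{sec:prec} we prove the two estimates above and their multilevel version. The algorithm is summarized in \S~\ref{sec:recap}. In \S~\ref{sec:dim} we bound the dimension of the two-level coarse space for heterogeneous elasticity, under a regularity assumption on the overlap zone only.

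\section{Localization of the natural norm}\label{sec:norm}

We write $x=(u,p)\in X:=\R^n\times\R^m$, and $\|v\|_M^2:=(Mv,v)$ for a positive semidefinite matrix $M$. The natural norm is
\[
\boxed{\ \|x\|^2:=\|u\|_A^2+\|p\|_S^2=(\cN x,x),\qquad \cN:=\diag(A,S).\ }
\]
Let $\varphi:=(1+\sqrt5)/2$. The next lemma is classical; see~\cite{MGW} for $C=0$.

\begin{lemma}\label{lem:gold}
The spectrum of $\cN^{-1}\cA$ lies in $[-1,-1/\varphi]\cup[1,\varphi]$. In particular,
\[
\varphi^{-1}\|x\|\le\|\cN^{-1}\cA x\|=\sup_{x'\ne0}\frac{(\cA x,x')}{\|x'\|}\le\varphi\|x\|.
\]
\end{lemma}
\begin{proof}
Let $\hat B:=S^{-1/2}BA^{-1/2}$, so that $S^{-1/2}CS^{-1/2}=I-\hat B\hat B^T\ge0$. A singular value decomposition of $\hat B$ reduces $\cN^{-1/2}\cA\cN^{-1/2}$ to entries $\pm1$ and to blocks
$\left(\begin{smallmatrix}1&s\\ s&s^2-1\end{smallmatrix}\right)$ with $0\le s\le1$. Such a block has eigenvalues $t>0$ and $-1/t$ with $t-1/t=s^2$, whence $1\le t\le\varphi$.
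\end{proof}

For $1\le i\le N$, let $R_i$ and $\tilde R_i$ be the restrictions to the primal and dual unknowns of subdomain $i$. Set $\cR_i:=\diag(R_i,\tilde R_i)$ and $A_i:=R_iAR_i^T$. The other local matrices are extended by zero to the global size. A partition of unity is a family of diagonal matrices $\cD_i=\diag(D_i,\tilde D_i)$ such that
\[
\sum_{i=1}^N\cD_i=I,\qquad \range\cD_i\subset\range\cR_i^T .
\]

\begin{assumption}\label{as:dd}
There are symmetric positive semidefinite matrices $\AN$, $\CN$ and a number $k\ge1$ such that
\begin{equation}\label{eq:neu}
\sum_i\AN\le kA,\qquad\sum_i\CN\le kC,
\end{equation}
and, for all $(u_i,p_i)\in\range\cR_i^T$, $1\le i\le N$,
\begin{equation}\label{eq:col}
\Big\|\sum_iu_i\Big\|_A^2\le k\sum_i\|u_i\|_A^2,\qquad
\Big\|\sum_ip_i\Big\|_C^2\le k\sum_i\|p_i\|_C^2 .
\end{equation}
\end{assumption}

Inequalities~\eqref{eq:neu} are among the hypotheses of~\cite{NT}. Inequalities~\eqref{eq:col} hold if each subdomain is coupled to at most $k$ subdomains, itself included.

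\begin{remark}\label{rk:fe}
In the finite element case, let $\Omega_i$ be unions of elements. Let $\cR_i$ select the basis functions supported in $\Omega_i$, and define $\AN$ and $\CN$ by integrating over $\Omega_i$. Assumption~\ref{as:dd} then holds if no element lies in more than $k$ subdomains.
\end{remark}

We attach two quantities to subdomain $i$:
\begin{equation}\label{eq:two}
\boxed{\ \begin{aligned}
|x|_i^2&:=(\AN u,u)+(\CN p,p)+(A_i^{-1}R_iB^Tp,R_iB^Tp),\\
[x]_i^2&:=\|u\|_A^2+\|p\|_C^2+\beta_i(p)^2 .
\end{aligned}\ }
\end{equation}
Here $\beta_i(p)^2:=((\AN)^\dagger B^Tp,B^Tp)$ if $B^Tp\in\range\AN$, where $\dagger$ is the pseudoinverse, and $\beta_i(p):=+\infty$ otherwise.

\begin{lemma}\label{lem:loc}
For all $x\in X$ and all $x_i\in\range\cR_i^T$,
\[
\sum_i|x|_i^2\le k\|x\|^2,\qquad \Big\|\sum_ix_i\Big\|^2\le k\sum_i[x_i]_i^2 .
\]
\end{lemma}
\begin{proof}
By Assumption~\ref{as:dd}, only the terms containing $B$ need an argument. Let $v_i:=R_i^TA_i^{-1}R_iB^Tp$. The sum over $i$ of the last terms of $|x|_i^2$ is $t:=\sum_i\|v_i\|_A^2$, and by~\eqref{eq:col}
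\[
t=\Big(B^Tp,\sum_iv_i\Big)\le\|B^Tp\|_{A^{-1}}\sqrt{kt}.
\]
This gives the first inequality. For the second, we may assume that all $\beta_i(p_i)$ are finite. For $v\in\R^n$, \eqref{eq:neu} gives
\[
\Big(B^T\sum_ip_i,v\Big)\le\sum_i\beta_i(p_i)\|v\|_{\AN}\le\Big(k\sum_i\beta_i(p_i)^2\Big)^{1/2}\|v\|_A .
\]
Hence $\|B^T\sum_ip_i\|_{A^{-1}}^2\le k\sum_i\beta_i(p_i)^2$.
\end{proof}

Our generalized eigenvalue problems compare $[\cD_i\,\cdot\,]_i^2$ with $|\cdot|_i^2$. The following form allows for kernels and infinite values.

\begin{lemma}\label{lem:split}
Let $Y\subset X$ be a subspace and let $\theta>0$. There is a decomposition $Y=Y^-\oplus Z$, orthogonal for $|\cdot|_i$, such that
\begin{equation}\label{eq:split}
[\cD_iy]_i^2\le\theta|y|_i^2\ \text{ on }Y^-,\qquad [\cD_iy]_i^2>\theta|y|_i^2\ \text{ on }Z\setminus\{0\}.
\end{equation}
The projection $\pi$ on $Y^-$ along $Z$ satisfies $[\cD_i\pi y]_i^2\le\theta|y|_i^2$ for all $y\in Y$.
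\end{lemma}
\begin{proof}
Let $Y^f$ be the subspace of $Y$ where $[\cD_iy]_i$ is finite. On $Y^f$ we have two positive semidefinite quadratic forms. Their sum is definite modulo their common kernel, so some basis diagonalizes both. Let $Y^-$ be spanned by the basis vectors that satisfy the first inequality. Let $Z$ be spanned by the other ones and by a complement of $Y^f$ in $Y$ that is orthogonal to $Y^f$. (Take a basis of any complement and subtract best approximations from $Y^f$.) Then~\eqref{eq:split} holds, and orthogonality gives $|\pi y|_i\le|y|_i$.
\end{proof}

Thus $Z$ is spanned by the eigenvectors whose eigenvalue, possibly infinite, exceeds $\theta$.

\section{Saddle point preconditioning}\label{sec:prec}

We fix a threshold $\tau>0$ and set $\epsilon:=k\sqrt\tau$.

\subsection{One-level DD for $\cA$}\label{sec:one}

Let $\cH_i:=\ker(\cR_i\cA)$ be the space of vectors that are harmonic in subdomain $i$. Since $\cA$ is invertible, $\cR_i\cA$ is onto, even when $\cR_i\cA\cR_i^T$ is singular. For a local right-hand side $r$, we consider the problem
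\begin{equation}\label{eq:local}
\text{minimize } |x|_i \quad\text{subject to}\quad \cR_i\cA x=r .
\end{equation}
Its solutions are the admissible vectors that are orthogonal to $\cH_i$ for $|\cdot|_i$. Let $\cK_ir$ be a solution that depends linearly on $r$; any such choice will do. The one-level preconditioner is
\[
\boxed{\ \cL:=\sum_{i=1}^N\cD_i\cK_i\cR_i .\ }
\]
Let $Z_i$ and $\pi_i$ be given by Lemma~\ref{lem:split} with $Y=\cH_i$ and $\theta=\tau$, and let
\[
W:=\sum_{i=1}^N\cD_iZ_i .
\]

\begin{lemma}\label{lem:approx}
For every $x\in X$ there is $w\in W$ such that $\|(I-\cL\cA)x-w\|\le\epsilon\|x\|$.
\end{lemma}
\begin{proof}
The vector $y_i:=x-\cK_i\cR_i\cA x$ lies in $\cH_i$. By orthogonality,
\begin{equation}\label{eq:pyth}
|y_i|_i^2+|\cK_i\cR_i\cA x|_i^2=|x|_i^2 .
\end{equation}
We have $(I-\cL\cA)x=\sum_i\cD_iy_i$. Take $w:=\sum_i\cD_i(I-\pi_i)y_i$. By Lemmas~\ref{lem:loc} and~\ref{lem:split},
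\[
\Big\|\sum_i\cD_i\pi_iy_i\Big\|^2\le k\sum_i[\cD_i\pi_iy_i]_i^2\le k\tau\sum_i|x|_i^2\le k^2\tau\|x\|^2 .\qedhere
\]
\end{proof}

\subsection{One-level DD for $A$}\label{sec:A}

The same construction applies to $A$ alone, which is the case $m=0$. The quantities~\eqref{eq:two} become $\|u\|_{\AN}$ and $\|u\|_A$, and the harmonic space is $\ker(R_iA)$. We denote the resulting objects by $L_A$, $Z_i^A$ and $W^A$. Lemma~\ref{lem:approx} reads
\begin{equation}\label{eq:approxA}
\min_{w\in W^A}\|u-L_AAu-w\|_A\le\epsilon\|u\|_A\qquad\text{for all }u\in\R^n .
\end{equation}
In the setting of Remark~\ref{rk:fe} we have $R_i\AN=R_iA$, so Dirichlet solves are solutions of~\eqref{eq:local}. Then $L_A$ is RAS and~\eqref{eq:approxA} is the MS-GFEM estimate of~\cite{MSD,SMS}.

\subsection{Two-level DD for $\cA$}\label{sec:two}

Let $W_u\subset\R^n$ and $W_p\subset\R^m$ be the spaces of primal and dual components of the vectors of $W$. The coarse space is $X_0:=V_0\times Q_0$, where
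\begin{equation}\label{eq:coarse}
\boxed{\ Q_0:=W_p,\qquad V_0:=W_u+W^A+L_AB^TQ_0 .\ }
\end{equation}
It contains $W$, and
\begin{equation}\label{eq:dimX0}
\dim X_0\le\sum_{i=1}^N\big(3\dim Z_i+\dim Z_i^A\big).
\end{equation}
Each generating vector is supported in one subdomain or, for the last term of $V_0$, in the subdomains coupled by $B$ to one subdomain. We extract bases of $V_0$ and $Q_0$ from these vectors and use them as the columns of $R_0^T$ and $\tilde R_0^T$. With $\cR_0:=\diag(R_0,\tilde R_0)$, the coarse matrix
\[
\cA_0:=\cR_0\cA\cR_0^T=:\begin{pmatrix}A_0&B_0^T\\ B_0&-C_0\end{pmatrix}
\]
only couples subdomains within a fixed distance in the neighbour graph. The block $A_0$ is SPD and $C_0$ is positive semidefinite. The key point is that its Schur complement $S_0:=C_0+B_0A_0^{-1}B_0^T$ is almost the restriction of the dense matrix $S$.

\begin{lemma}\label{lem:stab}
We have $(1-\epsilon^2)\,\tilde R_0S\tilde R_0^T\le S_0\le\tilde R_0S\tilde R_0^T$.
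\end{lemma}
\begin{proof}
Let $q=\tilde R_0^Tq_0$ and $u:=A^{-1}B^Tq$. The $A$-orthogonal projection of $u$ on $V_0$ is $u_0=R_0^TA_0^{-1}B_0^Tq_0$. Therefore
\[
(Sq,q)=\|q\|_C^2+\|u\|_A^2,\qquad (S_0q_0,q_0)=\|q\|_C^2+\|u_0\|_A^2 ,
\]
and the difference is $\|u-u_0\|_A^2$. The space $V_0$ contains $W^A$ and the vector $L_AAu=L_AB^Tq$. Hence~\eqref{eq:approxA} gives $\|u-u_0\|_A^2\le\epsilon^2\|u\|_A^2\le\epsilon^2(Sq,q)$.
\end{proof}

For $\epsilon<1$, the matrix $\cA_0$ is thus an invertible matrix of the form~\eqref{eq:sp}. We identify the vectors of $X_0$ with their coordinates and write $\|\cdot\|_0$ for the natural norm of $\cA_0$. Then
\begin{equation}\label{eq:norms}
\sqrt{1-\epsilon^2}\,\|x_0\|\le\|x_0\|_0\le\|x_0\|\qquad\text{for all }x_0\in X_0 .
\end{equation}
The two-level preconditioner is
\[
\boxed{\ \cM^{-1}:=\cL+\cG_0(I-\cA\cL),\qquad \cG_0:=\cR_0^T\cA_0^{-1}\cR_0 .\ }
\]

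\begin{theorem}\label{th:main}
Let Assumption~\ref{as:dd} hold and let $0<\tau<1/(9k^2)$. Then $\cA_0$ is invertible and
\[
\|I-\cM^{-1}\cA\|\le3k\sqrt\tau .
\]
The same holds if $W$ is replaced in~\eqref{eq:coarse} by any larger subspace of $X$.
\end{theorem}
\begin{proof}
We have $\epsilon<1/3$, so $\cA_0$ is invertible. The matrix $\Pi:=\cG_0\cA$ is a projection on $X_0$, and $(\cA\Pi x,x_0)=(\cA x,x_0)$ for $x_0\in X_0$. We apply Lemma~\ref{lem:gold} to $\cA_0$ and then to $\cA$, and we use~\eqref{eq:norms} twice:
\[
\sqrt{1-\epsilon^2}\,\|\Pi x\|\le\|\Pi x\|_0\le\varphi\sup_{0\ne x_0\in X_0}\frac{(\cA x,x_0)}{\|x_0\|_0}\le\frac{\varphi^2}{\sqrt{1-\epsilon^2}}\,\|x\| .
\]
Hence $\|\Pi\|\le9\varphi^2/8<3$. In a Hilbert space, a projection other than $0$ and $I$ satisfies $\|I-\Pi\|=\|\Pi\|$ (Kato's identity, see~\cite{XZ}). So $\|I-\Pi\|\le3$ in all cases. The error propagation matrix is
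\[
E:=I-\cM^{-1}\cA=(I-\Pi)(I-\cL\cA).
\]
With $w\in X_0$ from Lemma~\ref{lem:approx}, we have $Ex=(I-\Pi)\big((I-\cL\cA)x-w\big)$, so $\|Ex\|\le3\epsilon\|x\|$. Enlarging $W$ affects neither Lemma~\ref{lem:approx} nor Lemma~\ref{lem:stab}.
\end{proof}

In particular, $\cM^{-1}f$ approximates $\cA^{-1}f$ with relative error at most $3k\sqrt\tau$. A single application of $\cM^{-1}$ is therefore also a multiscale method for~\eqref{eq:sp}.

\begin{remark}
If $\cA$ is invertible but $A$ is only semidefinite, one can first augment the system in the spirit of~\cite{GG}. Let $\Delta\ge C$ be a positive diagonal matrix. The congruence induced by $(u,p)\mapsto(u,p+\Delta^{-1}Bu)$ preserves $C$ and replaces $A$ by
\[
A+B^T(2\Delta^{-1}-\Delta^{-1}C\Delta^{-1})B\ \ge\ A+B^T\Delta^{-1}B .
\]
This matrix is SPD because $\ker A\cap\ker B=\{0\}$.
\end{remark}

\subsection{A preconditioner for the Schur complement}\label{sec:schur}

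A final sweep with $\cL^T$ gives the symmetric matrix
\[
\cM_s^{-1}:=\cL+\cL^T-\cL^T\cA\cL+(I-\cL^T\cA)\,\cG_0\,(I-\cA\cL).
\]
Let $-H_S$ be its lower right $m\times m$ block.

\begin{theorem}\label{th:schur}
Under the hypotheses of Theorem~\ref{th:main},
\[
(1-18k^2\tau)\,S^{-1}\le H_S\le(1+30k^2\tau)\,S^{-1}.
\]
If $18k^2\tau<1$, then $H_S$ is SPD and the condition number of $H_SS$ is at most $(1+30k^2\tau)/(1-18k^2\tau)$.
\end{theorem}
\begin{proof}
We have $\cA^{-1}-\cM_s^{-1}=(I-\cL^T\cA)(\cA^{-1}-\cG_0)(I-\cA\cL)$ and $\cA-\cA\cG_0\cA=(I-\Pi)^T\cA(I-\Pi)$. Therefore
\[
\cA-\cA\cM_s^{-1}\cA=E^T\cA E .
\]
For $g\in\R^m$, let $x:=\cA^{-1}(0,g)=(A^{-1}B^TS^{-1}g,\,-S^{-1}g)$. Then $\|x\|^2\le2(S^{-1}g,g)$, and the identity above gives
\[
(H_Sg,g)-(S^{-1}g,g)=(\cA Ex,Ex).
\]
By Lemma~\ref{lem:gold}, the right-hand side lies between $-\|Ex\|^2$ and $\varphi\|Ex\|^2$. By Theorem~\ref{th:main}, $\|Ex\|^2\le18k^2\tau\,(S^{-1}g,g)$. We conclude since $18\varphi<30$.
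\end{proof}

\begin{remark}\label{rk:inner}
In~\cite{NT}, the inner iteration for $N_S$ is preconditioned by a matrix spectrally equivalent to a matrix $S_1$, which for $C=0$ equals $\sum_iBR_i^TA_i^{-1}R_iB^T$. The iteration counts reported there are stable, but no general bound on the condition number is possible. Take $A=\diag(A',1)$, $B=(I\ \ 0)$ and $C=0$. Then $S=(A')^{-1}$, and $S_1$ is the one-level additive Schwarz preconditioner of $A'$. Up to the equivalence constants, the inner system has the condition number of this one-level method. For a discrete Laplacian $A'$, it is unbounded as $N\to\infty$.
\end{remark}

\subsection{Multilevel DD for $\cA$}\label{sec:multi}

Since $\cA_0$ has the form~\eqref{eq:sp}, the construction can be repeated. An inexact coarse solve is harmless only if the one-level sweep is bounded, and we enforce this with a second threshold $\gamma>0$, which need not be small. A similar device is used for SPD matrices in~\cite{AJNT}. Let $Z_i'$ and $\pi_i'$ be given by Lemma~\ref{lem:split} with $Y=X$ and $\theta=\gamma$. We replace $W$ and $\cL$ by
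\[
\hat W:=\sum_i\cD_i(Z_i+Z_i'),\qquad \hat\cL:=\sum_i\cD_i\pi_i'\cK_i\cR_i .
\]
Let $\cA^{(0)}:=\cA$. For $0\le\ell<L$, let $\cA^{(\ell+1)}$ be the coarse matrix built in this way from $\cA^{(\ell)}$, with thresholds $\tau_\ell$ and $\gamma$. A cycle on level $\ell<L$ is one sweep with $\hat\cL$ followed by a coarse correction. The correction is computed by $\sigma$ cycles on level $\ell+1$, started from zero. Level $L$ is solved exactly.

\begin{theorem}\label{th:multi}
Let Assumption~\ref{as:dd} hold on all levels $\ell<L$ with the same $k$. Let $\Gamma:=1.1\,(2+k\sqrt\gamma)$ and $0<\rho<1$. Assume one of the following:
\begin{itemize}
\item[(V)] $\sigma=1$ and $6k\sqrt{\tau_\ell}\le\rho\,(2\Gamma)^{-\ell}$ for all $\ell$;
\item[(W)] $\sigma=2$ and $6k\sqrt{\tau_\ell}\le\rho\le1/(2\Gamma)$ for all $\ell$.
\end{itemize}
Then all the matrices $\cA^{(\ell)}$ are invertible and, for every $L$, the error propagation matrix of a cycle on level $0$ has norm at most $\rho$.
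\end{theorem}
\begin{proof}
Invertibility follows from Theorem~\ref{th:main} by induction. Let $E_\ell$ be the error propagation matrix on level $\ell$, and let $a_\ell$ be its norm for the natural norm of that level. Thus $a_L=0$.

Fix $\ell<L$ and use the notation of \S~\ref{sec:two} on that level. Lemmas~\ref{lem:loc} and~\ref{lem:split} and~\eqref{eq:pyth} give
\[
\|\hat\cL\cA x\|^2\le k\gamma\sum_i|\cK_i\cR_i\cA x|_i^2\le k^2\gamma\|x\|^2 .
\]
The range of $\cL-\hat\cL$ lies in $X_0$, so $(I-\Pi)(I-\hat\cL\cA)=E$. As $\|E\|\le1$, it follows that $\|\Pi(I-\hat\cL\cA)\|\le2+k\sqrt\gamma$. Now
\[
E_\ell=E+E_{\ell+1}^\sigma\,\Pi(I-\hat\cL\cA).
\]
By~\eqref{eq:norms} and $\sqrt{9/8}<1.1$, we get $a_\ell\le3k\sqrt{\tau_\ell}+\Gamma a_{\ell+1}^\sigma$.

We finish as in classical multigrid theory~\cite{Ha}. In case (V), $a_0\le\sum_\ell\Gamma^\ell\,\frac\rho2\,(2\Gamma)^{-\ell}\le\rho$. In case (W), $a_{\ell+1}\le\rho$ implies $a_\ell\le\rho/2+\Gamma\rho^2\le\rho$.
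\end{proof}

In the finite element case, the vectors of all levels are finite element functions. Remark~\ref{rk:fe} then applies on each level, provided every basis function is supported in some subdomain of that level.

\section{Recap}\label{sec:recap}

\subsection{Setup}

Given a target rate $0<\rho<1$, we set $\tau:=(\rho/3k)^2$ and proceed as follows.
\begin{enumerate}
\item Factorize the local problems~\eqref{eq:local} for $\cA$ and for $A$.
\item Compute the local eigenspaces $Z_i$ and $Z_i^A$.
\item Apply $L_AB^T$ to the dual coarse vectors, then assemble and factorize $\cA_0$.
\end{enumerate}
The first two steps only involve the unknowns that occur in $\cR_i$, $\cR_i\cA$, $\AN$ and $\CN$. They are independent from one subdomain to another. No Schur complement has to be formed, since~\eqref{eq:local} is the sparse quadratic program
\[
\min_{u,p,v}\ (\AN u,u)+(\CN p,p)+(A_iv,v)\quad\text{subject to}\quad A_iv=R_iB^Tp,\quad\cR_i\cA(u,p)=r .
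\]
Its optimality system may be singular, but it is always consistent.

\subsection{DD solver}

By Theorem~\ref{th:main}, each iteration of Algorithm~\ref{alg} multiplies the norm of the error by at most $\rho$.

\begin{algorithm}[h]
\caption{Two-level saddle point solver}\label{alg}
\begin{algorithmic}
\STATE INPUT: $f\in X$ and an initial guess $x$ \hfill OUTPUT: an approximation of $\cA^{-1}f$
\REPEAT
\STATE 1. $x\leftarrow x+\sum_i\cD_i\cK_i\cR_i(f-\cA x)$
\STATE 2. $x\leftarrow x+\cR_0^T\cA_0^{-1}\cR_0(f-\cA x)$
\UNTIL{convergence}
\end{algorithmic}
\end{algorithm}

\section{Coarse space dimension for heterogeneous elasticity}\label{sec:dim}

A small threshold is useful only if few eigenvalues exceed it. We prove this for the equations considered in~\cite{NT}.

\subsection{Setting and estimate}

Let $\Omega\subset\R^d$, $d\ge2$, be a domain with a conforming, shape regular simplicial mesh. Elements are closed sets. The displacement space $V_h$ consists of continuous Lagrange vector fields vanishing on a Dirichlet boundary. The pressure space $Q_h$ is a Lagrange space, continuous or not. With $\nabla^s$ the symmetric gradient,
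\[
(Au,v)=\int_\Omega2\mu\,\nabla^su:\nabla^sv,\qquad(Bu,q)=-\int_\Omega q\Div u,\qquad(Cp,q)=\int_\Omega\lambda^{-1}pq .
\]
The coefficients $\mu\in(0,\infty)$ and $\lambda\in(0,\infty]$ are constant on each element. The case $\lambda=\infty$ is the Stokes problem. As before, $A$ and $S$ are assumed to be SPD.

The subdomains are as in Remark~\ref{rk:fe}, and $\cD_i$ holds the nodal values of a function $\chi_i:\overline\Omega\to[0,1]$. Fix $i$. Let $\Sigma\neq\emptyset$ be the set of elements on which $\chi_i$ is neither identically $0$ nor identically $1$. Let $r(\cdot)$ be the distance to their union.

\begin{assumption}[overlap zone]\label{as:cells}
For some $\delta>0$ and $\Lambda\ge1$, the function $\chi_i$ is $(\Lambda/\delta)$-Lipschitz. There are $J$ unions of elements $\omega\subset\Omega_i$, called cells, such that each element meeting $\{r\le\delta\}$ lies in a cell and no element lies in more than $\Lambda$ cells. Every cell $\omega$ has the following properties:
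\begin{itemize}
\item[(a)] it is the image of a cube by a $\Lambda$-bi-Lipschitz map, and its diameter is at most $\Lambda\delta$;
\item[(b)] $\max_\omega\mu\le\Lambda\min_\omega\mu$, the extrema being taken over the elements of $\omega$;
\item[(c)] for $u$ and $p$ in subspaces of $V_h$ and $Q_h$ of codimension at most $\Lambda$,
\[
\|\nabla u\|_{L^2(\omega)}\le\Lambda\|\nabla^su\|_{L^2(\omega)},\qquad
\|p\|_{L^2(\omega)}\le\Lambda\sup_{\substack{v\in V_h,\ \operatorname{supp}v\subset\omega\\ \|\nabla v\|_{L^2(\omega)}\le1}}\int_\omega p\Div v .
\]
\end{itemize}
\end{assumption}

Condition (c) consists of Korn's inequality and the usual discrete inf-sup condition on the cell; see~\cite{BBF} for Taylor--Hood and other stable pairs. It does not involve the coefficients. The cells have to follow the large jumps of $\mu$, but the subdomains do not. Away from the overlap zone, $\mu$ is arbitrary. That only the overlap matters is known for SPD problems~\cite{GenEO,ABHS}.

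\begin{theorem}\label{th:dim}
Under Assumption~\ref{as:cells}, for $0<\tau\le1$ and $\gamma\ge c$,
\[
\dim Z_i+\dim Z_i^A\le c\,J\log^{d-1}(2/\tau),\qquad \dim Z_i'\le c\,J .
\]
The constant $c$ depends only on $d$, $\Lambda$, the polynomial degrees and the shape regularity.
\end{theorem}

Suppose that the assumption holds for all $i$ with common $\Lambda$ and $J$. By~\eqref{eq:dimX0}, Algorithm~\ref{alg} then achieves the rate $\rho$ with
\[
\boxed{\ \dim X_0\le c\,NJ\log^{d-1}(3k/\rho),\ }
\]
whatever the mesh size, the function $\lambda$, the jumps of $\mu$ between cells and the global inf-sup constant.

\subsection{Proof of Theorem~\ref{th:dim}}

We first prove a Caccioppoli inequality for $\cA$, valid up to a controlled number of linear conditions. We then compare Gram matrices across thin layers, a device that Hauck, Ma and Peterseim~\cite{HMP} use for $A$-harmonic functions.

The letter $c$ denotes constants as in the theorem. Let $G$ be the set of elements that lie in some cell, so that $\Sigma\subset G$. For an element $T$ of diameter $h_T$ and $x=(u,p)$, let
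\begin{align*}
e_T(x)^2&:=\int_T\mu\,(|\nabla u|^2+\delta^{-2}|u|^2)+(\mu^{-1}+\lambda^{-1})\,p^2,\\
f_T(x)^2&:=\int_T\mu\,|u|^2+h_T^2\,(\mu^{-1}+\lambda^{-1})\,p^2 .
\end{align*}
For a set $U$ of elements, let $e_U^2:=\sum_{T\in U}e_T^2$, and define $f_U$ likewise. The contribution $\cA_T$ of $T$ to the bilinear form of $\cA$ satisfies $|\cA_T(x,x')|\le c\,e_T(x)e_T(x')$. For $T\in G$ we have $h_T\le\Lambda\delta$, so $f_T\le c\,\delta e_T$.

Let $\psi$ be an $s$-Lipschitz function, $\Psi$ the diagonal matrix of its nodal values, and $\psi_T$ its value at a point of $T$. We have $|\psi-\psi_T|\le sh_T$ on $T$. The inverse inequality and the equivalence of the $L^2(T)$ norm with the scaled nodal norm then give
\begin{equation}\label{eq:mult}
e_T\big((\Psi-\psi_T)x\big)\le c\,s\,f_T(x),\qquad T\in G .
\end{equation}
In particular, $e_\Sigma(\cD_ix)\le c\,e_\Sigma(x)$.

\paragraph{Comparison of norms.}
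Let $X^\circ$ be the space of all $x=(u,p)$ such that, for every cell $\omega$, $u$ and $p$ lie in the subspaces of (c) and $\int_\omega u=0$. Then $\codim X^\circ\le cJ$, and we claim that
\begin{equation}\label{eq:Xo}
e_G(x)\le c\,|x|_i\le c\,\|x\|\qquad\text{for }x\in X^\circ .
\end{equation}
The second inequality follows from $\AN\le A$, $\CN\le C$ and $R_i^TA_i^{-1}R_i\le A^{-1}$. In the first one, the terms in $u$ are bounded cell by cell, using (b) and the Poincar\'e and Korn inequalities. The term in $\lambda^{-1}$ is at most $(\CN p,p)$.

It remains to bound $\alpha:=\sum_\omega \alpha_\omega$, where $\alpha_\omega:=\int_\omega\mu^{-1}p^2$. By (b) and (c), there is $v_\omega\in V_h$ supported in $\omega$ with $(B^Tp,v_\omega)=\alpha_\omega$ and $\|v_\omega\|_A^2\le c\,\alpha_\omega$. The sum $v:=\sum_\omega v_\omega$ lies in $\range R_i^T$, and $\|v\|_A^2\le c\,\alpha$. Hence $\alpha=(B^Tp,v)\le|x|_i\|v\|_A\le c\,|x|_i\sqrt \alpha$, which proves~\eqref{eq:Xo}.

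\paragraph{Caccioppoli inequality.}
Let $U\subset U'\subset G$. Let $\psi$ be $s$-Lipschitz and constant on each element outside $U$, with $\range\Psi\subset\range\cR_i^T$. For $y\in\cH_i$, let $z:=\cN^{-1}\cA\Psi y$. We claim that, for any $\eta>0$,
\begin{equation}\label{eq:cacc}
z\in X^\circ,\ \ f_U(y)\le\eta\,e_{U'}(y),\ \ f_U(z)\le\eta\,e_{U'}(z)
\quad\Longrightarrow\quad\|\Psi y\|\le c\,s\eta\,e_{U'}(y).
\end{equation}
Indeed, $(\cA y,\Psi z)=0$ because $y$ is harmonic. By~\eqref{eq:mult} and~\eqref{eq:Xo},
\begin{align*}
\|z\|^2&=(\cA\Psi y,z)-(\cA y,\Psi z)
=\sum_{T\in U}\Big(\cA_T\big((\Psi-\psi_T)y,z\big)-\cA_T\big(y,(\Psi-\psi_T)z\big)\Big)\\
&\le c\,s\,\big(f_U(y)e_U(z)+e_U(y)f_U(z)\big)\le c\,s\eta\,e_{U'}(y)\,\|z\| .
\end{align*}
Lemma~\ref{lem:gold} gives $\|\Psi y\|\le\varphi\|z\|$, and~\eqref{eq:cacc} follows. The vector $z$ is not local, but it is linear in $y$. A given number of linear conditions on $z$ thus costs at most as many conditions on $y$.

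\paragraph{Reduction to the overlap.}
Let $x=(u,p)\in X$. The function $\cD_ix$ vanishes outside $\Omega_i$, and it equals $x$ or $0$ on each element outside $\Sigma$. Hence
\begin{equation}\label{eq:Dx}
\|D_iu\|_A+\|\tilde D_ip\|_C\le c\,\big(|x|_i+e_\Sigma(x)\big).
\end{equation}
The fields in $\ker\AN$ are divergence free in $\Omega_i$, so $\beta:=\beta_i(\tilde D_ip)$ is finite. Let $v:=(\AN)^\dagger B^T\tilde D_ip$. Then $\beta^2=(B^T\tilde D_ip,v)=|(v,0)|_i^2$.

We impose $(v,0)\in X^\circ$, which amounts to at most $cJ$ linear conditions on $x$. By~\eqref{eq:Xo} and~\eqref{eq:Dx}, $e_\Sigma(v,0)+\|D_iv\|_A\le c\beta$. The three integrals
\[
(B^T\tilde D_ip,v),\qquad(B^T\tilde D_ip,D_iv),\qquad(B^Tp,D_iv)
\]
have the same integrand outside $\Sigma$, so they differ by at most $c\beta\,e_\Sigma(x)$. The second is at most $\|\cD_ix\|\,\|D_iv\|_A$ and the third is at most $|x|_i\|D_iv\|_A$. Therefore
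\begin{equation}\label{eq:beta}
\beta\le c\,\big(e_\Sigma(x)+\min(\|\cD_ix\|,|x|_i)\big).
\end{equation}
If moreover $x\in X^\circ$, then~\eqref{eq:Xo}, \eqref{eq:Dx} and~\eqref{eq:beta} give $[\cD_ix]_i^2\le c\,|x|_i^2$. For $\gamma\ge c$, this subspace of codimension at most $cJ$ meets $Z_i'$ only at $0$, by~\eqref{eq:split}. This proves the bound on $\dim Z_i'$.

Next, apply~\eqref{eq:cacc} with $\psi=\chi_i$, $U=U'=\Sigma$ and $\eta=c\delta$. Under at most $cJ$ conditions on $y\in\cH_i$, we get $\|\cD_iy\|\le c\,e_\Sigma(y)$. Since $[\cD_iy]_i^2\le\|\cD_iy\|^2+\beta^2$, estimate~\eqref{eq:beta} with $x=y$ yields a subspace $Y_0\subset\cH_i$ of codimension at most $cJ$ such that
\begin{equation}\label{eq:Y0}
[\cD_iy]_i\le c\,e_\Sigma(y)\qquad\text{for }y\in Y_0 .
\end{equation}

\paragraph{Decay across thin layers.}
Let $M\ge1$ be an integer and $t:=\delta/(4M)$. For $0\le j\le M$, let $G_j$ be the set of elements that meet $\{r\le4jt\}$. Thus $\Sigma\subset G_0\subset\dots\subset G_M\subset G$. We claim that there are subspaces $Y_j\subset\cH_i$, $1\le j\le M$, of codimensions $c_j$, such that
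\begin{equation}\label{eq:layer}
e_{G_{j-1}}(y)\le\tfrac12\,e_{G_j}(y)\quad\text{for }y\in Y_j,\qquad\sum_{j=1}^Mc_j\le c\,JM^d .
\end{equation}

Let $\psi_j$ be equal to $1$ for $r\le(4j-3)t$, to $0$ for $r\ge(4j-2)t$, and affine in $r$ in between. It is $(1/t)$-Lipschitz. All the elements containing a node where $\psi_j\ne0$ lie in $\Omega_i$, so $\range\Psi_j\subset\range\cR_i^T$. Let $U_j\subset G_j$ be the set of elements that meet $\{(4j-3)t\le r\le(4j-2)t\}$. The function $\psi_j$ is constant on every other element.

Let $\eta:=\theta t$, with $\theta\in(0,1)$ to be chosen, and call $T$ large if $h_T>\eta$. By subdividing the cube in (a), we split each cell into at most $c(\delta/\eta)^d$ pieces, of diameter at most $\eta$ and with Poincar\'e constant at most $c\eta$. Let $X_j$ be the space of all $x=(u,p)$ such that
\begin{itemize}
\item $x$ vanishes on the large elements of $U_j$;
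\item $u$ has zero mean on each piece that meets $\{(4j-4)t\le r\le(4j-1)t\}$.
\end{itemize}
These pieces cover the elements of $U_j$ that are not large, and they lie in $\{r\le4jt\}$. By (b) and the bounded overlap of the cells,
\begin{equation}\label{eq:weak}
f_{U_j}(x)\le c\,\eta\,e_{G_j}(x)\qquad\text{for }x\in X_j .
\end{equation}
Each piece is used for at most one $j$. By shape regularity, a large element belongs to at most $1+h_T/t\le2(h_T/\eta)^d\le c\,|T|/\eta^d$ of the sets $U_j$. The elements of $G$ have total volume at most $cJ\delta^d$. Hence
\begin{equation}\label{eq:count}
\sum_{j=1}^M\codim X_j\le c\,J(\delta/\eta)^d=c\,J(4M/\theta)^d .
\end{equation}
Define
\[
Y_j:=\{y\in\cH_i\cap X_j:\ \Psi_jy\in X^\circ,\ \ \cN^{-1}\cA\Psi_jy\in X^\circ\cap X_j\},
\]
so that $c_j\le2\codim X_j+2\codim X^\circ$. Let $y\in Y_j$ and $T\in G_{j-1}$. If $T\notin U_j$, then $\psi_j=1$ on $T$. If $T\in U_j$, then $h_T\ge t>\eta$, so $y$ vanishes on $T$. In both cases $\Psi_jy=y$ on $T$. By~\eqref{eq:Xo}, \eqref{eq:cacc} and~\eqref{eq:weak},
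\[
e_{G_{j-1}}(y)\le e_G(\Psi_jy)\le c\,\|\Psi_jy\|\le c\,\theta\,e_{G_j}(y),
\]
with $c$ independent of $\theta$. We fix $\theta$ so that $c\theta\le1/2$. Then~\eqref{eq:layer} follows from~\eqref{eq:count}.

\paragraph{Counting the eigenvalues.}
Let $Z:=Z_i\cap Y_0\cap X^\circ$ and $\nu:=\dim Z$, so that $\dim Z_i\le\nu+cJ$. We may assume $\nu\ge1$. By~\eqref{eq:Y0}, \eqref{eq:split} and~\eqref{eq:Xo}, there is a constant $c_*\ge2$ such that
\[
e_{G_0}(y)^2>(\tau/c_*)\,e_{G_M}(y)^2\qquad\text{for }y\in Z\setminus\{0\}.
\]
This constant does not depend on $M$, and we choose $M:=\lceil\log_2(c_*/\tau)\rceil$. Let $F_j$ be the Gram matrix of $e_{G_j}^2$ in a fixed basis of $Z$. Then $0<F_0\le\dots\le F_M\le2^MF_0$. The eigenvalues of $F_j^{-1}F_{j-1}$ lie in $(0,1]$. By~\eqref{eq:layer} and the min-max principle, at least $\nu-c_j$ of them are at most $1/4$. Therefore
\[
2^{-M\nu}\le\frac{\det F_0}{\det F_M}=\prod_{j=1}^M\det(F_j^{-1}F_{j-1})\le4^{-M\nu+\sum_jc_j}.
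\]
This gives $M\nu\le2\sum_jc_j\le cJM^d$, and hence $\dim Z_i\le cJM^{d-1}\le cJ\log^{d-1}(2/\tau)$. The bound on $\dim Z_i^A$ is the case $Q_h=\{0\}$ of the same proof. \qed

\section{Conclusion and outlook}

Under the local splitting hypothesis of GenEO, a saddle point system can be solved at any prescribed rate with one sweep of local solves and one sparse coarse solve per iteration. The coarse matrix is again a stable saddle point matrix, which allows recursion. For mixed elasticity with a regular overlap zone, the two-level coarse space grows like the power $d-1$ of the logarithm of the inverse rate, uniformly in the jumps and in the compressibility.

Two questions remain. Theorem~\ref{th:dim} concerns the first coarse level only. We have no such estimate on further levels, and hence no complexity bound for the cycles of Theorem~\ref{th:multi}. Also, we report no computations. Whether the removal of the inner iteration outweighs the cost of the larger local problems has to be decided by a parallel implementation.

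\begin{thebibliography}{99}

\bibitem{AGJT} H.~Al Daas, L.~Grigori, P.~Jolivet, and P.-H.~Tournier. A multilevel Schwarz preconditioner based on a hierarchy of robust coarse spaces. \emph{SIAM J. Sci. Comput.}, 43, 2021.

\bibitem{AJNT} H.~Al Daas, P.~Jolivet, F.~Nataf, and P.-H.~Tournier. A robust two-level Schwarz preconditioner for sparse matrices. arXiv:2401.03915, 2024.

\bibitem{ABHS} C.~Alber, P.~Bastian, M.~Hauck, and R.~Scheichl. Optimal spectral approximation in the overlaps for generalized finite element methods. Preprint, 2025.

\bibitem{AMS} C.~Alber, C.~Ma, and R.~Scheichl. A mixed multiscale spectral generalized finite element method. \emph{Numer. Math.}, 157, 2025. arXiv:2403.16714.

\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.

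\bibitem{BSSS} P.~Bastian, R.~Scheichl, L.~Seelinger, and A.~Strehlow. Multilevel spectral domain decomposition. arXiv:2106.06404, 2021.

\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin. \emph{Mixed Finite Element Methods and Applications}. Springer, 2013.

\bibitem{CS} X.-C.~Cai and M.~Sarkis. A restricted additive Schwarz preconditioner for general sparse linear systems. \emph{SIAM J. Sci. Comput.}, 21:792--797, 1999.

\bibitem{GG} G.~H.~Golub and C.~Greif. On solving block-structured indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 24:2076--2092, 2003.

\bibitem{Ha} W.~Hackbusch. \emph{Multi-Grid Methods and Applications}. Springer, 1985.

\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

\bibitem{HHK} A.~Heinlein, C.~Hochmuth, and A.~Klawonn. Monolithic overlapping Schwarz domain decomposition methods with GDSW coarse spaces for saddle point problems. Technical report CDS-2018-1, Universit\"at zu K\"oln, 2018.

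\bibitem{KP} A.~Klawonn and L.~F.~Pavarino. Overlapping Schwarz methods for mixed linear elasticity and Stokes problems. \emph{Comput. Methods Appl. Mech. Engrg.}, 165:233--245, 1998.

\bibitem{KR} S.~K\"ohler and O.~Rheinbach. Monolithic multi-level overlapping Schwarz solvers for fluid problems. arXiv:2508.04356, 2025.

\bibitem{MSD} C.~Ma, R.~Scheichl, and T.~Dodwell. Novel design and analysis of generalized finite element methods based on locally optimal spectral approximations. \emph{SIAM J. Numer. Anal.}, 60:244--273, 2022.

\bibitem{MGW} M.~F.~Murphy, G.~H.~Golub, and A.~J.~Wathen. A note on preconditioning for indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 21:1969--1972, 2000.

\bibitem{NP} F.~Nataf and E.~Parolin. Coarse spaces for non-symmetric two-level preconditioners based on local generalized eigenproblems. arXiv:2404.02758, version of April 2024.

\bibitem{NT} F.~Nataf and P.-H.~Tournier. A GenEO domain decomposition method for saddle point problems. \emph{C. R. M\'ecanique}, 2023, doi:10.5802/crmeca.175. arXiv:1911.01858.

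\bibitem{RV} G.~Rozza and K.~Veroy. On the stability of the reduced basis method for Stokes equations in parametrized domains. \emph{Comput. Methods Appl. Mech. Engrg.}, 196:1244--1260, 2007.

\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.}, 126:741--770, 2014.

\bibitem{SMS} A.~Strehlow, C.~Ma, and R.~Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. arXiv:2408.16282, 2024.

\bibitem{WZSP} O.~Widlund, S.~Zampini, S.~Scacchi, and L.~F.~Pavarino. Block FETI-DP/BDDC preconditioners for mixed isogeometric discretizations of three-dimensional almost incompressible elasticity. \emph{Math. Comp.}, 90:1773--1797, 2021.

\bibitem{XZ} J.~Xu and L.~Zikatanov. Some observations on Babu\v{s}ka and Brezzi theories. \emph{Numer. Math.}, 94:195--202, 2003.

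\end{thebibliography}
\end{document}
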